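\documentclass[12pt,letterpaper]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\CB}{\mathrm{CB}}
\newcommand{\CP}{\mathrm{CP}}
\newcommand{\ND}{\mathrm{N}}
\DeclareMathOperator{\E}{E}
\DeclareMathOperator{\Var}{Var}
\let\Pr\relax\DeclareMathOperator{\Pr}{P}

\title{Sharp coverage bounds for uniform confidence bands\\
centered at intentionally biased estimators}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how much coverage a uniform confidence band can lose when its center is moved from an unbiased Gaussian estimator to a biased one. Suppose the biased estimator has weakly lower mean squared error at each point and weakly lower variance for each two-point contrast. Then a band with coverage $\Phi(z)$, $z\ge1$, keeps coverage at least $\Phi(\sqrt{z^2-1})$, whatever the index set, the covariance functions, and the shape of the band. At conventional levels this is the exact worst case, even among two-sided sup-$t$ bands: a $95\%$ band keeps $90.4\%$, and a $97.3\%$ band keeps $95\%$. If two-point contrasts still improve when squared bias is weighted by $\pi/2$, then no symmetric band of level at least $80\%$ loses any coverage, and no smaller weight suffices. We also derive a narrower band, and a sharp bound for averages of the two estimators with arbitrary data-dependent weights. The results answer a question of Kaplan and Liu.
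\end{abstract}

\section{Introduction}

We study uniform confidence bands centered at an estimator that accepts some bias in exchange for lower mean squared error (MSE). When the parameter is a function, such estimators are common. Examples include smoothed distribution functions \citep{Azzalini1981}, series regressions with few terms, and impulse responses computed from a short vector autoregression instead of local projections \citep{MPQW2024}. In each case there is also an approximately unbiased estimator, which comes with a valid band. The simplest way to report uncertainty is to keep that band's width and move its center.

For a scalar parameter, \citet{KaplanLiu} find that this is safe. Moving the usual two-sided interval to a normal estimator with no larger MSE does not lower its coverage probability (CP) at levels above a threshold that they locate numerically at $91.7\%$. They close by asking which conditions on the bias function and the two covariance functions give the same conclusion for a uniform band. They also ask about vector parameters and about averaging with random weights.

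The scalar result cannot be applied one point at a time. A band's critical value depends on correlations, which change with the estimator, and the bias can be unfavorable at all points at once. In fact, pointwise MSE improvement alone is compatible with CP arbitrarily close to zero.

Our main result shows that one more condition, which does not involve the bias, gives a guarantee free of the dimension. The condition is that the biased estimator does not increase the variance of any linear combination of two points. If the original band has CP $\Phi(z)$ with $z\ge1$, then the recentered band has CP at least
\[
\Phi\bigl(\sqrt{z^2-1}\bigr).
\]
This is also the worst case for a single one-sided interval, so uniformity adds nothing to the worst-case loss. On the other hand, the advantage of two-sided intervals disappears for bands: at every level from $89\%$ up, there are two-sided sup-$t$ bands that approach the bound. Inverting the formula gives the smallest nominal level that makes recentering valid. Using it requires neither the bias nor the biased estimator's covariance function.

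Our second result says when recentering loses nothing. We find the exact worst case for symmetric bands when the MSE comparison extends to two-point contrasts. It is about $94.7\%$ at the $95\%$ level, and it is strictly below the nominal level at every level. Thus the $91.7\%$ threshold has no counterpart for general bands, even if every linear functional has weakly lower MSE. The conclusion of \citet{KaplanLiu} is restored by replacing MSE with variance plus $\pi/2$ times squared bias, and $\pi/2$ is the smallest weight that works.

The proof of the main result has two further consequences. When the standard errors fall by enough, the band can be narrowed as well as recentered. When the biased estimator is the efficient one in the sense of \citet{Hausman1978}, there is also a sharp bound for all averages of the two estimators with data-dependent weights, although such averages are not normal.

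Mathematically, the closest work is \citet{Fogarty2026}. He extends the inequality of \citet{Anderson1955} to nonsymmetric convex sets: reducing a centered Gaussian covariance matrix in the positive semidefinite order cannot lower a probability that is at least $1/2$. Like him, we use the concavity inequality of \citet{Ehrhard1983}, whose consequences for Gaussian maxima are classical \citep[see][]{Bobkov2008}. There are three differences. First, we allow bias, and we find the exact rate at which variance reduction pays for it. Second, our conditions involve only pairs of points. Third, our bias is restricted only pointwise, so its Mahalanobis norm, which governs bounds for shifted Gaussian measures such as those of \citet{Pinelis2022}, can be arbitrarily large. We also borrow two other ideas. Equalizing variances with one extra normal variable before applying the inequality of \citet{Slepian1962} goes back at least to \citet{MarcusShepp1972}. Our two-sided extremal example uses a theorem on random functions on spheres due to \citet{Fyodorov2015} and \citet{BeliusEtAl2022}.

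In the statistical literature, bias-aware procedures are calibrated from the biased estimator's own distribution and a bias bound \citep{Donoho1994,ArmstrongKolesar2020}. \citet{LinBickelDing2026} do this for particular rules that combine a biased and an unbiased estimator. \citet{HwangCasella1982} prove coverage gains for spheres recentered at particular Stein estimators. Our results instead hold for every band and every pair of estimators that satisfy the moment comparisons.

Section~\ref{sec:setup} gives the setting. Section~\ref{sec:pointwise} proves the main bound and its sharpness, and Section~\ref{sec:contrasts} treats contrasts. Section~\ref{sec:narrow} gives the narrower band, and Section~\ref{sec:random} allows random weights. Section~\ref{sec:numbers} tabulates the bounds. The appendix states the published theorems we use and proves the supporting lemmas.

\paragraph{Notation and abbreviations}
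We write $\Phi$ and $\phi$ for the standard normal distribution function and density, and $x_+=\max\{x,0\}$. The variables $Z,Z',Z''$ are standard normal, independent of each other and of everything else. The unit sphere in $\R^N$ is $S^{N-1}$, and $\chi_N$ is the length of a standard normal vector in $\R^N$, so that $\chi_N-\sqrt N\xrightarrow{d}\ND(0,1/2)$. We abbreviate confidence band (CB), coverage probability (CP), and mean squared error (MSE).

\section{Setup}\label{sec:setup}

\subsection{Estimators and distributions}

The parameter is a function $\theta$ on a countable set $T$. For continuous processes and bands on a separable space, take $T$ to be a countable dense subset. The two estimators are
\begin{equation}\label{eq:model}
\hat\theta_1(t)=\theta(t)+Y(t),\qquad
\hat\theta_2(t)=\theta(t)+b(t)+X(t),
\end{equation}
where $b$ is nonrandom, and $Y$ and $X$ are centered Gaussian processes with covariance functions $\Sigma_1$ and $\Sigma_2$. The standard errors $s_j(t)\equiv\sqrt{\Sigma_j(t,t)}$ are positive. The joint law of $X$ and $Y$ matters only in Section~\ref{sec:random}.

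A \emph{two-point contrast} is a functional $\ell(f)=af(t)+a'f(t')$ with $t,t'\in T$ and arbitrary $a,a'\in\R$. Our variance condition is
\begin{equation}\label{eq:V}
\Var\ell(\hat\theta_2)\le\Var\ell(\hat\theta_1)
\quad\text{for every two-point contrast }\ell. \tag{V}
\end{equation}
Let $\Delta\equiv\Sigma_1-\Sigma_2$. Then \eqref{eq:V} says that $\Delta(t,t)\ge0$ and
\begin{equation}\label{eq:pairs}
|\Delta(t,t')|\le\sigma(t)\sigma(t'),\qquad
\sigma(t)\equiv\sqrt{s_1(t)^2-s_2(t)^2}.
\end{equation}
This is weaker than positive semidefiniteness of $\Delta$. Our bias condition is that, for a given $\kappa\ge0$,
\begin{equation}\label{eq:B}
|b(t)|\le\kappa\,\sigma(t)\quad\text{for every }t\in T. \tag{B}
\end{equation}
The leading case is $\kappa=1$, which says exactly that $\hat\theta_2(t)$ has no larger MSE than $\hat\theta_1(t)$ at each $t$.

Model \eqref{eq:model} is usually an approximation. Because our bounds do not depend on $T$, they can be combined with Gaussian approximations for rectangles of growing dimension \citep{CCK2017}.

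\subsection{Confidence bands}

Fix nonrandom widths $c_+(t),c_-(t)\in[0,\infty]$, not all infinite. For $j=1,2$, let
\begin{equation}\label{eq:CB}
\CB_j(t)\equiv\bigl[\hat\theta_j(t)-c_+(t),\ \hat\theta_j(t)+c_-(t)\bigr],
\qquad
\CP_j\equiv\Pr\bigl(\theta(t)\in\CB_j(t)\text{ for all }t\bigr).
\end{equation}
The benchmark is $\CB_1$, and $\CB_2$ is the recentered band. A band is one-sided if $c_-\equiv\infty$ and symmetric if $c_+=c_-=c$. It is a sup-$t$ band if it is symmetric and $c$ is proportional to $s_1$. We write
\begin{equation}\label{eq:level}
\CP_1=1-\alpha=\Phi(z),\qquad 0<\alpha<1.
\end{equation}
Thus $z\approx1.645$ for every $95\%$ band, one-sided or not.

It is convenient to list the two edges of the band separately. Let $I$ be the set of pairs $i=(t,e)$ with $e=\pm1$ and $c_e(t)<\infty$. Put $Y_i=eY(t)$, $X_i=eX(t)$, $b_i=eb(t)$, $\sigma_i=\sigma(t)$, and $c_i=c_e(t)$. Then
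\[
\CP_1=\Pr(Y_i\le c_i\text{ for all }i),\qquad
\CP_2=\Pr(X_i+b_i\le c_i\text{ for all }i).
\]
A closed convex subset of $\R^d$ is a countable intersection of half-spaces. The setting therefore includes convex confidence sets for a vector parameter, with $T$ a set of directions.

Condition \eqref{eq:V} cannot be dropped. Let $T=\{1,\dots,N\}$, $Y(t)=Z$, $c\equiv1.96$, and $b\equiv0$, and let the $X(t)$ be independent $\ND(0,1/4)$. MSE falls by $75\%$ at every point, but $\CP_2\to0$ as $N\to\infty$.

\subsection{Applications}

Condition \eqref{eq:V} is automatic when $Y-X$ is uncorrelated with $X$, because then $\Delta$ is the covariance function of $Y-X$. This is the structure in \citet{Hausman1978}: $\hat\theta_2$ is efficient under restrictions that may be slightly wrong, and $\hat\theta_1$ does not impose them. Under homoskedasticity it covers short versus long regressions, least squares versus instrumental variables, and the impulse response comparison in \citet{MPQW2024}.

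Series estimation shows why a pointwise bias condition matters. Consider the white noise model on $[0,1]$ with noise level $n^{-1/2}$, where $\theta$ is a trigonometric polynomial. Let $\hat\theta_1$ estimate all its coefficients, and let $\hat\theta_2$ drop $m$ of them, in sine--cosine pairs. Then $\sigma^2\equiv m/n$, and \eqref{eq:B} with $\kappa=1$ reads $n\sup_t b(t)^2\le m$. Requiring weakly lower MSE for every linear functional would instead force $n\int b^2\le1$, however many terms are dropped.

For the smoothed versus the empirical distribution function, an example raised by \citet{KaplanLiu}, Lemma~\ref{lem:cdf} verifies \eqref{eq:V} for small bandwidths.

\section{Coverage probability comparison: lower pointwise MSE}\label{sec:pointwise}

Start with a one-sided interval at a single point. Let $s_1=1$, $s_2=s$, and $c_+=z$, and give the bias its largest allowed value $\kappa\sqrt{1-s^2}$. Then
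\begin{equation}\label{eq:scalar}
\CP_2=\Phi\Bigl(\frac{z-\kappa\sqrt{1-s^2}}{s}\Bigr).
\end{equation}
If $z\ge\kappa$, the Cauchy--Schwarz inequality gives $\kappa\sqrt{1-s^2}+s\sqrt{z^2-\kappa^2}\le z$, so
\begin{equation}\label{eq:CS}
\frac{z-\kappa\sqrt{1-s^2}}{s}\ge\sqrt{z^2-\kappa^2}.
\end{equation}
For $z>\kappa$, equality holds at $s^2=1-\kappa^2/z^2$. We will show that no band is worse than this interval.

For a general band, define the nonincreasing function
\begin{equation}\label{eq:H}
H(x)\equiv\Pr(X_i+x\sigma_i\le c_i\text{ for all }i),\qquad x\in\R.
\end{equation}
Under \eqref{eq:B}, $\CP_2\ge H(\kappa)$. The same function controls the benchmark. The processes $Y_i$ and $X_i+Z\sigma_i$ have equal variances, and \eqref{eq:pairs} gives $\E(Y_iY_j)\le\E(X_iX_j)+\sigma_i\sigma_j$. Slepian's inequality therefore yields
\begin{equation}\label{eq:slepian}
\Phi(z)\le\E H(Z).
\end{equation}
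It remains to bound one value of $H$ in terms of its Gaussian average.

\begin{theorem}\label{thm:main}
Consider \eqref{eq:model}, \eqref{eq:CB}, and \eqref{eq:level}, and assume \eqref{eq:V}. Let $\rho\in(0,1]$ satisfy $s_2(t)\le\rho s_1(t)$ for all $t$, as $\rho=1$ always does. Then for every $\kappa\ge0$,
\begin{equation}\label{eq:main}
H(\kappa)\ge\inf_{0<s\le\rho}\Phi\Bigl(\frac{z-\kappa\sqrt{1-s^2}}{s}\Bigr).
\end{equation}
In particular, if \eqref{eq:B} holds and $z\ge\kappa$, then
\begin{equation}\label{eq:main2}
\CP_2\ge\Phi\bigl(\sqrt{z^2-\kappa^2}\bigr).
\end{equation}
\end{theorem}

\begin{proof}
Because $s_2>0$, we have $H(\kappa)<1$. Take any real $y$ with $\Phi(y)>H(\kappa)$. By Lemma~\ref{lem:line}(i), there is a real $k$ such that
\begin{equation}\label{eq:majorant}
H(x)\le\Phi\bigl(y-k(x-\kappa)\bigr)\quad\text{for all }x.
\end{equation}
Put $k_0=\sqrt{1-\rho^2}/\rho$. Then $\sigma(t)\ge k_0s_2(t)$ for all $t$, and $H$ is not identically zero by \eqref{eq:slepian}. Lemma~\ref{lem:line}(ii) gives $k\ge k_0$. Combining \eqref{eq:slepian} and \eqref{eq:majorant},
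\[
\Phi(z)\le\Pr(Z'+kZ\le y+k\kappa)=\Phi\Bigl(\frac{y+k\kappa}{\sqrt{1+k^2}}\Bigr),
\]
so
\begin{equation}\label{eq:yk}
y\ge y_k\equiv z\sqrt{1+k^2}-k\kappa.
\end{equation}
With $s=(1+k^2)^{-1/2}\in(0,\rho]$, we have $y_k=(z-\kappa\sqrt{1-s^2})/s$. Thus $\Phi(y)$ is at least the right side of \eqref{eq:main}. Letting $\Phi(y)$ decrease to $H(\kappa)$ proves \eqref{eq:main}. Then \eqref{eq:main2} follows from $\CP_2\ge H(\kappa)$ and \eqref{eq:CS}.
\end{proof}

By \eqref{eq:scalar}, both bounds are sharp for one-sided bands. One might expect two-sided bands to do much better. At a single point, bias that raises the error probability at one edge lowers it at the other, and this offset drives the result of \citet{KaplanLiu}. For bands, the offset can vanish entirely.

\begin{theorem}\label{thm:sharp}
Let $\kappa>0$ and $z>\kappa\sqrt{3/2}$. Among two-sided sup-$t$ bands with $\CP_1=\Phi(z)$, in models that satisfy \eqref{eq:V} and \eqref{eq:B}, the infimum of $\CP_2$ equals $\Phi(\sqrt{z^2-\kappa^2})$. This remains true if $s_1$, $s_2$, and $b$ must be constant in $t$.
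\end{theorem}

\begin{proof}
Theorem~\ref{thm:main} gives the lower bound. Let $a=\kappa^2/(4z^2)$, so $0<a<1/6$. For $t\in S^{N-1}$, set
\begin{equation}\label{eq:sphere}
Y(t)=\sum_j g_jt_j,\qquad
X(t)=\sqrt{1-3a}\sum_j g_jt_j+\sqrt a\sum_{j,k,l}g_{jkl}t_jt_kt_l,
\end{equation}
where all the coefficients $g_j$ and $g_{jkl}$ are independent standard normal. With $r=t\cdot t'$, we have $\Sigma_1=r$ and $\Sigma_2=(1-3a)r+ar^3$. Hence $\sigma^2\equiv2a$ and $|\Delta|=a|3r-r^3|\le2a$, so \eqref{eq:V} holds. Take $b\equiv\kappa\sigma$.

Because $\sup_t|Y(t)|$ has the law of $\chi_N$, the sup-$t$ half-width $c_N$ satisfies $c_N-\sqrt N\to z/\sqrt2$. Because $X$ is odd, $\sup_t|X(t)+b|=\max_tX(t)+\kappa\sigma$. By Lemma~\ref{lem:sphere},
\[
\max_tX(t)-\sqrt N\xrightarrow{d}\ND(0,1/2-\sigma^2).
\]
Substituting $\sigma=\kappa/(\sqrt2\,z)$,
\[
\CP_2\to\Phi\Bigl(\frac{z/\sqrt2-\kappa\sigma}{\sqrt{1/2-\sigma^2}}\Bigr)
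=\Phi\bigl(\sqrt{z^2-\kappa^2}\bigr).\qedhere
\]
\end{proof}

For $\kappa=1$, Theorem~\ref{thm:sharp} covers all levels from $89\%$ up. Together the theorems give a rule for practice. To guarantee CP $\Phi(y)$ after recentering, with $y>0$, build the benchmark band at level $\Phi(\sqrt{y^2+1})$. At conventional levels, no lower nominal level is always sufficient. As $\alpha\to0$, the worst-case error rate without this adjustment is asymptotic to $\sqrt e\,\alpha$.

The function $\Delta$ in \eqref{eq:sphere} is not positive semidefinite, but requiring this would change little. Let $T=\{1,2\}$, $Y(1)=Y(2)\sim\ND(0,1)$, and $X(1)=X(2)\sim\ND(0,1-c^{-2})$, with $b(1)=-b(2)=1/c$ and half-width $c=1.96$. Then $\CP_2=2\Phi(\sqrt{c^2-1})-1\approx0.908$. So for symmetric $95\%$ bands with $\kappa=1$ and positive semidefinite $\Delta$, the worst case lies between $90.4\%$ and $90.9\%$. We do not determine its exact value.

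\section{Coverage probability comparison: lower MSE for contrasts}\label{sec:contrasts}

We now extend the bias restriction from points to pairs. For a given $\kappa>0$, assume
\begin{equation}\label{eq:C}
\Var\ell(\hat\theta_2)+\kappa^{-2}\ell(b)^2\le\Var\ell(\hat\theta_1)
\quad\text{for every two-point contrast }\ell. \tag{C}
\end{equation}
This implies \eqref{eq:V} and \eqref{eq:B}. With $\kappa=1$, it says that no two-point contrast has higher MSE. Let $q_k$ be the $(1-\alpha)$-quantile of $Z'+k|Z|$, and define
\begin{equation}\label{eq:L}
L_\kappa\equiv\inf_{k\ge0}\,(q_k-\kappa k).
\end{equation}

\begin{theorem}\label{thm:contrasts}
Consider a symmetric band with $\CP_1=1-\alpha$. If \eqref{eq:C} holds and $L_\kappa\ge0$, then $\CP_2\ge\Phi(L_\kappa)$. Conversely, for every $\alpha\in(0,1)$, $\kappa>0$, and $k\ge0$, there is a sequence of models and sup-$t$ bands with $\CP_1=1-\alpha$ and $\CP_2\to\Phi(q_k-\kappa k)$, in which \eqref{eq:C} holds with equality for every linear functional $\ell$.
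\end{theorem}

\begin{proof}
Let $\beta=b/\kappa$ and $\tau(t)=\sqrt{\sigma(t)^2-\beta(t)^2}$. Condition \eqref{eq:C} says that $\tau$ is real and
\[
|\Delta(t,t')-\beta(t)\beta(t')|\le\tau(t)\tau(t').
\]
For $i=(t,e)$, put $\beta_i=e\beta(t)$ and $\tau_i=\tau(t)$. Define
\begin{align*}
G(x,x')&\equiv\Pr(X_i+x\beta_i+x'\tau_i\le c_i\text{ for all }i)\\
&=\Pr\bigl(|X(t)+x\beta(t)|+x'\tau(t)\le c(t)\text{ for all }t\bigr).
\end{align*}
Then $\CP_2=G(\kappa,0)$. Also, $G$ is even in $x$, because $X$ and $-X$ have the same law. The process $X_i+Z\beta_i+Z''\tau_i$ has the same variances as $Y_i$ and weakly larger covariances, so Slepian's inequality gives $1-\alpha\le\E G(Z,Z'')$.

Take any $y$ with $\Phi(y)>\CP_2$. By Lemma~\ref{lem:line}(i), there are real $k_1,k_2$ such that $G(x,x')\le\Phi(y-k_1(x-\kappa)-k_2x')$ everywhere. Apply this at both $x$ and $-x$, and use $k_1\kappa\le|k_1|\kappa$, to get
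\[
G(x,x')\le\Phi\bigl(y+|k_1|\kappa-|k_1||x|-k_2x'\bigr).
\]
Let $\lambda=\sqrt{1+k_2^2}$ and $k=|k_1|/\lambda$. Taking expectations,
\[
1-\alpha\le\Pr\bigl(Z'+k_2Z''+|k_1||Z|\le y+|k_1|\kappa\bigr)
=\Pr\bigl(Z'+k|Z|\le y/\lambda+k\kappa\bigr).
\]
Hence $y\ge\lambda(q_k-\kappa k)\ge\lambda L_\kappa\ge L_\kappa$. Letting $\Phi(y)$ decrease to $\CP_2$ proves the bound.

For the converse, let $g$ be standard normal in $\R^N$. On $S^{N-1}$, set
\[
X(t)=\sqrt2\,g\cdot t,\qquad Y(t)=X(t)+kZ,\qquad b\equiv\kappa k.
\]
Then $\Delta(t,t')=k^2=\kappa^{-2}b(t)b(t')$. We have $\sup_t|Y(t)|=\sqrt2|g|+k|Z|$, so the sup-$t$ half-width satisfies $c_N-\sqrt{2N}\to q_k$. Finally, $\sup_t|X(t)+b|=\sqrt2|g|+\kappa k$, so $\CP_2\to\Phi(q_k-\kappa k)$.
\end{proof}

This identifies the weight on squared bias under which recentering is always safe.

\begin{corollary}\label{cor:pi}
Suppose that every two-point contrast satisfies
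\begin{equation}\label{eq:pi}
\Var\ell(\hat\theta_2)+\frac\pi2\,\ell(b)^2\le\Var\ell(\hat\theta_1).
\end{equation}
Then $\CP_2\ge\CP_1$ for every symmetric band with $\CP_1\ge0.8$. If $\pi/2$ is replaced by any smaller positive constant, then at every level there is a sup-$t$ band with $\CP_2<\CP_1$, even if the inequality is imposed on all linear functionals.
\end{corollary}

\begin{proof}
Let $\mu=\E|Z|=\sqrt{2/\pi}$, so that \eqref{eq:pi} is \eqref{eq:C} with $\kappa=\mu$. For $\alpha\le0.2$, Lemma~\ref{lem:quantile} and $q_0=z$ give $L_\mu=z>0$. The first claim follows from Theorem~\ref{thm:contrasts}.

For any $\alpha$, implicit differentiation of $\E\Phi(q_k-k|Z|)=1-\alpha$ gives $q_k=z+\mu k+o(k)$ as $k\downarrow0$. If $\kappa>\mu$, then $q_k-\kappa k<z$ for small $k>0$, and the converse part of Theorem~\ref{thm:contrasts} applies.
\end{proof}

The same constant $\E|Z|$ appears in the classical comparison of Rademacher and Gaussian averages of convex functions \citep[Ch.~4]{LedouxTalagrand1991}.

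For ordinary MSE ($\kappa=1$), some loss is therefore possible, but it is small. Define $\zeta\approx0.4752$ by $\Phi(\zeta)=\Pr(|Z|\le1)$. By Ehrhard's inequality, $\Phi^{-1}(\Pr(|Z|\le x))$ is concave in $x>0$, so it lies below its tangent $\zeta+\lambda(x-1)$, where $\lambda>0$. Thus $|Z|$ is stochastically larger than $1+(Z-\zeta)/\lambda$, which gives $q_k-k\ge z\sqrt{1+(k/\lambda)^2}-\zeta k/\lambda$. By \eqref{eq:CS} with $\zeta$ in place of $\kappa$,
\begin{equation}\label{eq:closed}
L_1\ge\sqrt{z^2-\zeta^2}\qquad\text{for }z\ge\zeta.
\end{equation}
In particular, $\Phi(L_1)$ is the exact worst case at all levels from $68.3\%$ up, and it exceeds $94.2\%$ at the $95\%$ level.

\section{Narrower band based on bias bound}\label{sec:narrow}

When the pointwise standard errors $s_2(t)$ are known, \eqref{eq:main} can be used to adjust the width. Let $\rho=\sup_ts_2(t)/s_1(t)$, and define
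\begin{equation}\label{eq:CB3}
\kappa_\rho\equiv z\sqrt{\frac{1-\rho}{1+\rho}},\qquad
\tilde c_\pm(t)\equiv c_\pm(t)-(\kappa_\rho-1)\sigma(t).
\end{equation}
Let $\CB_3$ be the band centered at $\hat\theta_2$ with widths $\tilde c_\pm$. It plays the role of the shortened interval of \citet{KaplanLiu}, and it does not use the correlations of $\hat\theta_2$.

\begin{theorem}\label{thm:narrow}
Assume \eqref{eq:V}, \eqref{eq:B} with $\kappa=1$, and $z>0$. Then $\CB_3$ has CP at least $1-\alpha$. If $\rho<(z^2-1)/(z^2+1)$, then every finite width of $\CB_3$ is strictly smaller than that of the benchmark, and $\CP_2\ge\CP_1$.
\end{theorem}

\begin{proof}
For $0<s\le\rho$, we have $\kappa_\rho\le z\sqrt{(1-s)/(1+s)}$, so $z-\kappa_\rho\sqrt{1-s^2}\ge zs$. Thus \eqref{eq:main} gives $H(\kappa_\rho)\ge\Phi(z)$. On the event that defines $H(\kappa_\rho)$, we have $X_i+b_i\le c_i-(\kappa_\rho-1)\sigma_i$ for all $i$, so $\CB_3$ covers. The condition on $\rho$ is equivalent to $\kappa_\rho>1$. It also implies $\sigma>0$, so the finite widths strictly decrease and $\CB_3\subset\CB_2$.
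\end{proof}

The one-sided interval in \eqref{eq:scalar} with $s=\rho<1$ shows that $\kappa_\rho$ cannot be increased.

\section{Band based on convex combination with random weights}\label{sec:random}

Consider the estimator
\begin{equation}\label{eq:avg}
\hat\theta_w(t)\equiv\bigl(1-\hat w(t)\bigr)\hat\theta_1(t)+\hat w(t)\hat\theta_2(t),
\qquad 0\le\hat w(t)\le1,
\end{equation}
where the weights may depend on the data and on $t$ in any way. Pretest estimators have this form, as do the averaging estimators of \citet{Hansen2017} and \citet{ChengLiaoShi2019}. In general $\hat\theta_w$ is not normal. We assume the Hausman structure
\begin{equation}\label{eq:hausman}
(X,Y)\text{ is jointly Gaussian, and }W\equiv Y-X\text{ is independent of }X.
\end{equation}
This implies \eqref{eq:V}, with $\Var W(t)=\sigma(t)^2$. The bias condition below concerns $\hat\theta_2$, not $\hat\theta_w$.

\begin{theorem}\label{thm:random}
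Assume \eqref{eq:hausman}, \eqref{eq:B}, and $z\ge\kappa$. For any weights in \eqref{eq:avg}, the band centered at $\hat\theta_w$ with widths $c_\pm$ has CP at least
\begin{equation}\label{eq:random}
\inf_{k\ge0}\Pr\bigl(Z'+k\max\{Z,\kappa\}\le z\sqrt{1+k^2}\bigr).
\end{equation}
No larger bound holds for all such models, bands, and weights.
\end{theorem}

\begin{proof}
If $\CB_1$ and $\CB_2$ both cover, then so does the band centered at $\hat\theta_w$. Its CP is therefore at least $\Phi(z)-p$, where $p$ is the probability that $\CB_1$ covers and $\CB_2$ does not.

Let $R=\inf_i(c_i-X_i)/\sigma_i$. When $\sigma_i=0$, read the ratio as $+\infty$ if $X_i\le c_i$ and as $-\infty$ otherwise. Then $\Pr(R\ge x)=H(x)$. By \eqref{eq:hausman},
\[
\Pr(\CB_1\text{ covers}\mid X)\le\inf_i\Pr(Y_i\le c_i\mid X)=\Phi(R).
\]
If $\CB_2$ fails to cover, then $R<\kappa$. Hence
\[
p\le\E\bigl[\Phi(R)\mathbf 1\{R<\kappa\}\bigr]=\Pr(Z\le R<\kappa)
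=\int_{-\infty}^\kappa[H(x)-H(\kappa)]\phi(x)\,dx.
\]
Fix $\epsilon>0$ and choose $y$ with $H(\kappa)<\Phi(y)<H(\kappa)+\epsilon$. Take $k\ge0$ as in \eqref{eq:majorant}. Then
\[
p\le\epsilon+D_k(y),\qquad
D_k(y)\equiv\int_{-\infty}^\kappa\bigl[\Phi(y+k(\kappa-x))-\Phi(y)\bigr]\phi(x)\,dx.
\]
By \eqref{eq:yk} and \eqref{eq:CS}, $y\ge y_k\ge0$. Because $\phi$ decreases on $[0,\infty)$, it follows that $D_k(y)\le D_k(y_k)$. Also $\Phi(z)=\E\Phi(y_k+k(\kappa-Z))$, so
\[
\Phi(z)-D_k(y_k)=\E\Phi\bigl(y_k+k\kappa-k\max\{Z,\kappa\}\bigr).
\]
The right side is the probability in \eqref{eq:random}. Letting $\epsilon\to0$ proves the bound.

For sharpness, take a one-sided interval at a single point, with $X=Z'$, $W=kZ$, $b=\kappa k$, and $c_+=z\sqrt{1+k^2}$. Choose the weight so that $\hat\theta_w=\max\{\hat\theta_1,\hat\theta_2\}$. The CP is then exactly the probability in \eqref{eq:random} for this $k$.
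\end{proof}

\section{Numerical illustration}\label{sec:numbers}

Table~\ref{tab:numbers} evaluates the bounds for $\kappa=1$. The first four rows are closed-form expressions. The last row approximates the one-dimensional minimum in \eqref{eq:L}, using a Cornish--Fisher expansion for $q_k$. No proof depends on it.

\begin{table}[htbp]
\centering
\caption{Guarantees for recentered bands, $\kappa=1$.}\label{tab:numbers}
\begin{tabular}{lccc}
\toprule
Level $1-\alpha$ & $90\%$ & $95\%$ & $99\%$\\
\midrule
Worst-case $\CP_2$ under \eqref{eq:V} and \eqref{eq:B} (\%) & 78.86 & 90.42 & 98.22\\
Benchmark level that ensures $\CP_2\ge1-\alpha$ (\%) & 94.80 & 97.29 & 99.43\\
Threshold for $\rho$ in Theorem~\ref{thm:narrow} & 0.243 & 0.460 & 0.688\\
Lower bound on $\CP_2$ under \eqref{eq:C}, from \eqref{eq:closed} (\%) & 88.30 & 94.23 & 98.86\\
Worst-case $\CP_2$ under \eqref{eq:C}, approximate (\%) & 89.22 & 94.66 & 98.94\\
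\bottomrule
\end{tabular}

\smallskip
{\footnotesize The last two rows are for symmetric bands. Entries are rounded.}
\end{table}

At the $95\%$ level, recentering can nearly double the error rate under the pointwise condition, but it can raise it only slightly under the contrast condition. If every standard error falls below $46\%$ of its benchmark value, the pointwise condition already rules out any loss. For arbitrary random weights, quadrature gives about $88.6\%$ for \eqref{eq:random}. Without \eqref{eq:hausman}, Theorem~\ref{thm:main} and the union bound still give $85.4\%$ under \eqref{eq:V} and \eqref{eq:B}.

\section{Conclusion}

Suppose a biased estimator has weakly lower MSE at each point and weakly lower variance for each two-point contrast. A valid $95\%$ uniform band is then obtained by computing the unbiased estimator's $97.3\%$ band and moving its center. This holds for any number of points and any band shape, and the exact adjustment in Table~\ref{tab:numbers} cannot be reduced without more information. For symmetric bands, no adjustment is needed if two-point contrasts improve with squared bias weighted by $\pi/2$.

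Two questions remain open. One is the exact worst case for symmetric bands when $\Delta$ is positive semidefinite, which Section~\ref{sec:pointwise} locates within half a percentage point at the $95\%$ level. The other concerns averaging estimators whose aggressive component has unrestricted bias. Theorem~\ref{thm:random} does not cover that case, and any result there must use the particular form of the weights.

\appendix
\section{Additional results and proofs}

We use the following published theorems. Here $\gamma$ is the standard Gaussian measure on $\R^d$, and $B$ is the closed unit ball.

\begin{itemize}
\item \emph{Slepian's inequality} \citep{Slepian1962}. Let $(U_i)$ and $(V_i)$ be centered Gaussian vectors with $\E U_i^2=\E V_i^2$ and $\E(U_iU_j)\le\E(V_iV_j)$ for all $i,j$. Then $\Pr(U_i\le c_i\text{ for all }i)\le\Pr(V_i\le c_i\text{ for all }i)$ for all real $c_i$. This extends to countable families by monotone limits.
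\item \emph{Ehrhard's inequality} \citep{Ehrhard1983}. For convex sets $A,A'$ with measures in $(0,1)$ and for $0<\lambda<1$,
\[
\Phi^{-1}\bigl(\gamma(\lambda A+(1-\lambda)A')\bigr)\ge\lambda\Phi^{-1}(\gamma(A))+(1-\lambda)\Phi^{-1}(\gamma(A')).
\]
\item \emph{Gaussian isoperimetry} \citep{Borell1975,SudakovTsirelson1978}. For closed $A$ and $r\ge0$, $\Phi^{-1}(\gamma(A+rB))\ge\Phi^{-1}(\gamma(A))+r$.
\item \emph{Critical points on spheres} \citep[Thm.~1.2(i) with $h=0$]{BeliusEtAl2022}. Let $\xi(r)=\sum_{p\ge1}a_pr^p$ be a nonlinear polynomial with $a_p\ge0$ and $\xi''(1)<\xi'(1)$. For the centered Gaussian process on $S^{N-1}$ with covariance $\xi(t\cdot t')$, the expected number of critical points tends to $2$ as $N\to\infty$.
\end{itemize}

\begin{lemma}\label{lem:line}
Let $(X_i)_{i\in I}$ be a nonempty countable centered Gaussian family with positive variances. For $a_i\in\R^m$ and $c_i\in\R$, let $G(x)=\Pr(X_i+a_i\cdot x\le c_i\text{ for all }i)$.
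\begin{enumerate}
\item[(i)] If $G(x_0)<\Phi(y)$, then there is $k\in\R^m$ such that $G(x)\le\Phi(y-k\cdot(x-x_0))$ for all $x$.
\item[(ii)] Suppose also that $m=1$, that $G\not\equiv0$, and that $a_i\ge k_0\sqrt{\Var X_i}$ for all $i$, where $k_0\ge0$. Then every such $k$ satisfies $k\ge k_0$.
\end{enumerate}
\end{lemma}

\begin{proof}
For a finite nonempty $J\subset I$, write $X_i=v_i\cdot g$ for $i\in J$, with $g$ standard normal and $v_i\ne0$. Let
\[
A_x=\{g:v_i\cdot g+a_i\cdot x\le c_i\text{ for all }i\in J\},\qquad
h_J(x)=\Phi^{-1}(\gamma(A_x))\in[-\infty,\infty).
\]
The sets $A_x$ are convex, and $\lambda A_x+(1-\lambda)A_{x'}\subset A_{\lambda x+(1-\lambda)x'}$. By Ehrhard's inequality, $h_J$ is concave. It is upper semicontinuous by Fatou's lemma, because the constraints are closed. Therefore $h\equiv\Phi^{-1}\circ G=\inf_Jh_J$ is concave, upper semicontinuous, and never $+\infty$. Such a function is the pointwise infimum of its affine majorants \citep[Thm.~12.1]{Rockafellar1970}. Since $h(x_0)<y$, some affine majorant is at most $y$ at $x_0$. Adding a nonnegative constant to it proves (i).

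For (ii), note that $A_x+k_0\delta B\subset A_{x-\delta}$ for $\delta>0$. Isoperimetry and the infimum over $J$ give $h(x-\delta)\ge h(x)+k_0\delta$. Choose $x$ with $h(x)>-\infty$. Then $h(x)+k_0\delta\le y-k(x-x_0)+k\delta$ for all $\delta>0$, which forces $k\ge k_0$.
\end{proof}

\begin{lemma}\label{lem:sphere}
For $X$ in \eqref{eq:sphere} with $0<a<1/6$, $\max_tX(t)-\sqrt N\xrightarrow{d}\ND(0,1/2-2a)$.
\end{lemma}

\begin{proof}
The covariance of $X$ is $\xi(t\cdot t')$ with $\xi(r)=(1-3a)r+ar^3$, and $\xi''(1)=6a<1=\xi'(1)$. Hence the number $K_N$ of critical points of $X$ satisfies $\E K_N\to2$.

Let $V=X+\sqrt{2a}\,Z$, which has unit variance and the same critical points. Fix $t$ and an orthonormal tangent frame, and write $V_{ij}$ for the entries of the spherical Hessian $\nabla^2V(t)$. Differentiating the covariance shows that $\nabla V(t)$ is standard normal in $\R^{N-1}$ and independent of $(V(t),\nabla^2V(t))$. It also gives, with Kronecker's $\delta$,
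\[
\E(VV_{ij})=-\delta_{ij},\qquad
\E(V_{ij}V_{kl})=\delta_{ij}\delta_{kl}+6a(\delta_{ij}\delta_{kl}+\delta_{ik}\delta_{jl}+\delta_{il}\delta_{jk}).
\]
Thus $-\nabla^2V(t)=V(t)\,\mathrm{Id}+M$, where $M$ is a centered Gaussian symmetric matrix independent of $V(t)$, and
\[
\E(M_{ij}M_{kl})=6a(\delta_{ij}\delta_{kl}+\delta_{ik}\delta_{jl}+\delta_{il}\delta_{jk}).
\]

This covariance is symmetric in all four indices, which implies that every principal minor of $M$ of positive order has mean zero. For odd order, use the symmetry of the law of $M$. For even order, expand the determinant over permutations, and expand each expected product over pairings of the rows by Wick's formula. For a fixed pairing, exchanging the columns assigned to its first pair reverses the sign and leaves the product of covariances unchanged, so the terms cancel. It follows that $\E\det(v\,\mathrm{Id}+M)=v^{N-1}$.

The process $V$ is smooth, and its value, gradient, and Hessian have a nondegenerate joint law at each point. Its critical points are therefore almost surely nondegenerate, and the Kac--Rice formula applies \citep[Chs.~11--12]{AdlerTaylor2007}. As in the standard Euler characteristic calculation there, let $S_u$ be the sum of $\operatorname{sign}\det(-\nabla^2V)$ over critical points with $V>u$. For $u>0$,
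\begin{align*}
\E S_u&=|S^{N-1}|\,(2\pi)^{-(N-1)/2}\,\E\bigl[\det(-\nabla^2V(t))\mathbf 1\{V(t)>u\}\bigr]\\
&=|S^{N-1}|\,(2\pi)^{-N/2}\int_u^\infty v^{N-1}e^{-v^2/2}\,dv=\Pr(\chi_N>u),
\end{align*}
where $|S^{N-1}|$ is the surface area.

A global maximizer contributes $\mathbf 1\{\max V>u\}$ to $S_u$. Because $\min X\le0$, a global minimizer contributes only if $\sqrt{2a}\,Z>u$. There are $K_N-2$ other critical points. Hence
\[
\bigl|\Pr(\max V>u)-\Pr(\chi_N>u)\bigr|\le\E K_N-2+\Pr(\sqrt{2a}\,Z>u).
\]
Taking $u=\sqrt N+x$ for fixed $x$ shows that $\max X-\sqrt N+\sqrt{2a}\,Z\xrightarrow{d}\ND(0,1/2)$. Since $Z$ is independent of $X$, dividing characteristic functions gives the result.
\end{proof}

\begin{lemma}\label{lem:quantile}
Let $\mu=\sqrt{2/\pi}$. If $\alpha\le0.2$, then $q_k\ge z+\mu k$ for all $k\ge0$.
\end{lemma}

\begin{proof}
Let $U=|Z|-\mu$, so $\E U=0$. It suffices to show that $\Pr(Z'+kU>z)\ge\alpha$ for $k>0$. Note that $z>0$.

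First suppose $k\le2.2z$. We have
\[
\Pr(Z'+kU>z)-\alpha=\E\Phi(kU-z)-\Phi(-z)
=k\phi(z)\,\E\int_0^Ue^{kzv-k^2v^2/2}\,dv.
\]
The integrand is at most $1$ for $v<0$, and it is at least $1+kzv-k^2v^2/2$ for $v\ge0$. So the last expectation is at least
\[
\E U+\frac{kz}{2}\E U_+^2-\frac{k^2}{6}\E U_+^3=\frac k3\,(3zm_2-km_3),
\]
where $m_j=\int_\mu^\infty(x-\mu)^j\phi(x)\,dx$. Integration by parts gives $m_1=\phi(\mu)-\mu m_0$ and $m_{j+1}=jm_{j-1}-\mu m_j$. From $m_0\approx0.21247$ and $\phi(\mu)\approx0.29018$, we get $m_2>0.116$ and $m_3<0.149$. Thus $3m_2>2.2m_3$, and the expectation is positive.

Now suppose $k>2.2z$. Let $S(x)=\Pr(|Z|>x)$ and $d=\mu+z/k$, so that $\mu<d<1.253$. Then $0.2<S(d)<0.5$. For $|x|\le d$, convexity of $S$ on $[0,\infty)$ gives $S(d+x)+S(d-x)\ge2S(d)$. For $|x|>d$, the same inequality holds because one term equals $1$. By the symmetry of $Z'$,
\[
\Pr(Z'+kU>z)=\E S(d-Z'/k)\ge S(d)>0.2\ge\alpha.\qedhere
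\]
\end{proof}

\begin{lemma}\label{lem:cdf}
Let $U_1,\dots,U_n$ be independent with distribution function $F$, whose density $f$ has two bounded derivatives and is positive on a compact interval $T$. Let $\hat\theta_1$ be the empirical distribution function, and let $\hat\theta_2(t)=n^{-1}\sum_jK((t-U_j)/h)$, where $K$ is the distribution function of a symmetric density with compact support. There are $h_0,C_0>0$, not depending on $n$, such that the exact covariances satisfy \eqref{eq:V} for $0<h\le h_0$, and \eqref{eq:B} holds with $\kappa=1$ if also $nh^3\le C_0$.
\end{lemma}

\begin{proof}
Let $\eta,\eta'$ be independent draws from $K$, and let $F_h(t)=\E F(t-h\eta)$. For $t\le t'$,
\[
n\Sigma_1(t,t')=F(t)-F(t)F(t'),\qquad
n\Sigma_2(t,t')=\E F\bigl(\min\{t-h\eta,\,t'-h\eta'\}\bigr)-F_h(t)F_h(t').
\]
Therefore $n\Delta=A+r$, where
\begin{align*}
A(t,t')&=\E\bigl[F(t-h\eta)-F(t'-h\eta')\bigr]_+,\\
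r(t,t')&=F(t)-F_h(t)+F_h(t)F_h(t')-F(t)F(t').
\end{align*}
Both $F_h-F$ and its derivative are uniformly $O(h^2)$, so the same is true of $r$ and its first partial derivatives.

For small $h$, the density $f$ is bounded away from zero at all relevant arguments. Hence $\partial A/\partial t$ and $-\partial A/\partial t'$ are both at least a positive constant times $\Pr(\eta'-\eta>(t'-t)/h)$. So for some $c>0$,
\[
A\ge0,\qquad A(t,t)\ge ch,\qquad
\min\{A(t,t),A(t',t')\}-A(t,t')\ge c\min\{t'-t,h\}.
\]
The corresponding changes in $r$ are $O(h^2)(t'-t)$, and $t'-t$ is bounded. For small $h$, it follows that $\Delta(t,t')\le\min\{\Delta(t,t),\Delta(t',t')\}$, while $n\Delta(t,t')\ge-O(h^2)$ and $n\Delta(t,t)\ge ch/2$. This proves \eqref{eq:pairs}. Finally, $nb(t)^2=O(nh^4)$, which is at most $ch/2$ when $nh^3$ is small enough.
\end{proof}

\end{document}
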